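\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\sloppy

\title{The Exact Convergence Exponent of Closed-Form Deterministic Index Algorithms for Constrained Bernoulli Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bandit with $K\ge2$ arms, $d\ge0$ cost constraints, independent Bernoulli rewards and costs with means in $(0,1)$, and a unique optimal feasible arm whose value is unknown. We determine how fast a deterministic algorithm can drive the probability of a non-optimal play at time $t$ to zero when its indices are closed-form expressions in the sample means of all arms, with coefficients that depend arbitrarily on the play counts. The best rate is $t^{-\alpha^*+o(1)}$, where
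\[
\alpha^*=1-\frac{1}{(K-1)(d+3)+2}.
\]
No such algorithm that converges on every instance has a larger exponent on a set of instances of positive measure, and we construct one that attains $\alpha^*$ on every instance. With two arms and one constraint the exponent is $5/6$, whereas randomization gives exponent one. We also find the exact trade-off between this exponent and the polynomial growth rate of the expected number of non-optimal plays. The same results hold for algorithms that use only counts and sample means and are monotone in the latter.
\end{abstract}

\section{Introduction}

A constrained multi-armed bandit (CMAB) has a set of arms $A=\{1,\dots,K\}$, $K\ge2$, one of which is played at each time $t\ge1$. A play returns a reward $X$ and costs $Y^1,\dots,Y^d$. An arm is \emph{feasible} if its $i$th expected cost is at most a known threshold $C^i\in(0,1)$ for every $i$. The case $d=0$ is the ordinary bandit. Throughout this note all rewards and costs are independent Bernoulli variables. We record a play as the vector $(X,1-Y^1,\dots,1-Y^d)$ of length $D:=d+1$, so that larger is better in every coordinate, and write $\theta_a\in(0,1)^D$ for its expectation under arm $a$.

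Let $\Theta$ be the set of instances $\theta=(\theta_a)_{a\in A}$ in which the largest expected reward of a feasible arm, $\mu^*$, is attained by exactly one feasible arm $a^*$. If $I_t$ is the arm played at time $t$, put
\[
p_t(\theta):=\Pr\{I_t\ne a^*\},\qquad N_t(\theta):=\sum_{t'\le t}p_{t'}(\theta).
\]
Following Chang~\cite{capt}, we call an algorithm \emph{asymptotically optimal} if $p_t(\theta)\to0$ for every $\theta\in\Theta$. It \emph{has exponent $\alpha$ at $\theta$} if $p_t(\theta)\le t^{-\alpha+o(1)}$.

Chang~\cite{capt} asked whether a deterministic index can achieve asymptotic optimality in a CMAB. His algorithm CAPT is given $\mu^*$, and the error probability of the approximately optimal set that it outputs at the horizon is exponentially small. To dispense with $\mu^*$ he proposed CAPT-E, which inserts an estimate of $\mu^*$ into the index, and he left open the design of an efficient estimate and the speed of convergence. For the arm that is actually played, the benchmark is his earlier randomized strategy~\cite{greedy}, which has exponent one at almost every instance.

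This note determines how far that program can be carried. Rather than examine particular estimates of $\mu^*$, we allow every index given by a fixed formula in the sample means, with arbitrary dependence on the play counts and hence on time. As in CAPT-E, the index of one arm may involve the statistics of the others. We also allow every rule based on counts and sample means that is monotone in the means. Both kinds belong to a class that we call \emph{regular}. Set
\[
\gamma:=\frac{(K-1)(d+3)}2,\qquad \beta^*:=\frac1{2\gamma+2},\qquad \alpha^*:=1-\beta^*=\frac12+\gamma\beta^* .
\]

In Section~\ref{sec:lower} we prove that every regular asymptotically optimal algorithm satisfies
\begin{equation}\label{eq:main}
p_t(\theta)\,N_t(\theta)^{\gamma}\ \ge\ t^{-1/2}(\log t)^{-4\gamma-5}\quad\text{for infinitely many }t,
\end{equation}
at Lebesgue-almost every $\theta\in\Theta$. The reason is that a deterministic algorithm can make the times of its exploration unpredictable only through the noise in its state, and a state built from few non-optimal plays has few likely values. If $N_t=t^{o(1)}$, as in bandit algorithms with logarithmic regret, the exponent is at most $1/2$. More exploration relaxes this limit, but it also raises the average of $p_t$. The two effects balance at $\alpha^*$.

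In Section~\ref{sec:upper} we show that this trade-off is exact. For each $\beta\in(0,\beta^*]$ we construct a monotone closed-form algorithm with
\[
N_t(\theta)\le t^{\beta+o(1)}\quad\text{and}\quad p_t(\theta)\le t^{-1/2-\gamma\beta+o(1)}\qquad\text{for every }\theta\in\Theta .
\]
The best exponent of a regular algorithm is therefore $\alpha^*$. It equals $1-1/(4K-2)$ with one constraint, and $4/5$ for the ordinary two-armed bandit. The construction serves to establish sharpness: its indices are coupled across arms, and we make no claim about its performance at moderate $t$. Finally, an example shows that for $d\ge1$ the lower bound fails if regularity is dropped.

\section{Related Works}

The study of consistent allocation rules begins with Robbins~\cite{robbins}. Bather~\cite{bather} obtained consistency with randomly perturbed indices. Auer \emph{et al.}~\cite[Theorem~3]{auer} proved $p_t=O(1/t)$ for a suitably tuned $\epsilon_t$-greedy strategy, and Chang~\cite{greedy} extended this to one constraint. With $\epsilon_t=(\log t)/t$ for large $t$, which needs no tuning, Theorem~3.1 of~\cite{greedy} gives exponent one whenever the expected rewards are distinct and no expected cost equals the threshold. These rates rely on external randomization.

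CAPT extends the thresholding algorithm of Locatelli \emph{et al.}~\cite{apt}, whose analysis was sharpened by Ouhamma \emph{et al.}~\cite{ouhamma}. Faizal and Nair~\cite{faizal} identify an optimal feasible arm with exponentially small error and without knowing $\mu^*$. Like the theorem in~\cite{capt}, these results concern a recommendation made after sampling. They do not bound $p_t$.

Several negative results are closer to ours. Liu \emph{et al.}~\cite{uli} show that optimistic algorithms lack a near-optimal ``uniform last-iterate'' guarantee, which is a bound on the gap of the played arm at a fixed confidence level. Sukenik and Merlis~\cite{sukenik} show that every deterministic algorithm makes infinitely many suboptimal plays in expectation on some Bernoulli instance. Gore and Kalyanakrishnan~\cite{gore} rule out polylogarithmic cumulative regret for indices that see only their own arm and are updated only when it is played. Our class admits both the clock and the statistics of the other arms, and the obstruction concerns single time steps. We are not aware of a published result that determines the best exponent of $p_t$ over such a class.

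We borrow several standard ideas. The first step of our lower bound is a qualitative form of the change of measure of Lai and Robbins~\cite{lai}. Monotonicity of an allocation rule is familiar from truthful bandit mechanisms~\cite{babaioff}. The volume estimate in Lemma~\ref{lem:reg} is of a kind well known in tame geometry~\cite{yomdin}. Using a coin of unknown bias as a source of randomness goes back to von Neumann~\cite{vn}. The difficulty here is to do so with a monotone rule that remembers only counts and means.

\section{Lower Bound for Regular Algorithms}
\label{sec:lower}

\subsection{Regular Algorithms}

Each arm has an infinite \emph{tape} of independent samples, and its $n$th play reads the $n$th entry. Just before time $t$, let $n_a$ be the number of plays of $a$ and $x_a\in[0,1]^D$ its vector of sample means, with $x_a=0$ if $n_a=0$. Thus $t=1+\sum_an_a$. A \emph{sample-mean algorithm} plays $I_t=\pi(\mathbf n,\mathbf x)$ for a fixed map $\pi:\mathbb N^K\times[0,1]^{KD}\to A$. Its \emph{decision sets} are the sets
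\[
E=\{x_a\in[0,1]^D:\pi(\mathbf n,\mathbf x)=a\},
\]
one for each choice of $a$, $\mathbf n$ and $(x_b)_{b\ne a}$.

A point $y\in[0,1]^D$ is \emph{$\delta$-mixed} for $E$ if the cube $\{x:\|x-y\|_\infty<\delta\}$ meets both $E$ and $[0,1]^D\setminus E$. Such points form a relatively open set. We call $\pi$ \emph{regular} if there is a constant $c$ such that this set has volume at most $c\delta$ for every decision set and every $\delta\in(0,1]$.

Two conditions imply regularity. We call $\pi$ \emph{monotone} if every decision set is closed under increasing coordinates. That is, an arm that is chosen would still be chosen with a higher average reward or lower average costs.

We call $\pi$ \emph{closed-form} if it plays the first arm that minimizes an index $U_a(\lambda(\mathbf n),\mathbf x)$. Here $\lambda$ is an arbitrary map from $\mathbb N^K$ to a Euclidean space. Each $U_a$ is a fixed finite expression built from real constants, arithmetic operations, roots, $\exp$, $\log$, $|\cdot|$, $\min$, $\max$, and case distinctions by inequalities. An initial round of plays can be encoded through $\lambda$. The sampling rule of CAPT-E is closed-form for every fixed tolerance and every closed-form estimate of $\mu^*$, including both estimates suggested in~\cite{capt}. So is UCB1~\cite{auer}.

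We use the following published facts. The real field with exponentiation is o-minimal~\cite{wilkie}. Consequently~\cite[Chapter~3]{vdd}, sets that are first-order definable in it are Borel, and for every definable $S\subseteq\mathbb R^{k+1}$ there is an integer $b$ such that each fiber $\{y:(u,y)\in S\}$, $u\in\mathbb R^k$, is a union of at most $b$ points and intervals.

\begin{lem}\label{lem:reg}
Monotone algorithms and closed-form algorithms are regular.
\end{lem}

\begin{IEEEproof}
Let $\pi$ be monotone. If $y$ and $y+u(1,\dots,1)$ were both $\delta$-mixed with $u\ge2\delta$, a point outside $E$ would dominate a point of $E$. So on each line with direction $(1,\dots,1)$ the mixed points occupy a parameter interval of length at most $2\delta$. The lines of this direction issuing from the $D$ faces $\{y_i=0\}$ cover the unit cube, and hence the mixed points have volume at most $2D\delta$.

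Let $\pi$ be closed-form, and let $F$ be $E$ or $[0,1]^D\setminus E$. Put $F_0=F$ and $F_i=F_{i-1}+(-\delta,\delta)e_i$ for $i=1,\dots,D$. These sets form definable families with parameters $\lambda$, $(x_b)_{b\ne a}$ and $\delta$. Therefore every line parallel to $e_i$ meets $F_{i-1}$ in at most $b$ points and intervals, with $b$ independent of the parameters. By Fubini's theorem, $F_i\setminus F_{i-1}$ has volume at most $2b\,3^{D-1}\delta$. Every mixed point lies in $F_D\setminus F$ for one of the two choices of $F$.
\end{IEEEproof}

\subsection{The Lower Bound}

Let $q:=(K-1)D$, so that $\gamma=K-1+q/2$. If the non-optimal arms have been played at most $m$ times, their $K-1$ counts and $q$ sample means have about $m^{K-1}m^{q/2}=m^\gamma$ likely values. We show that each value accounts for only about $\sqrt T$ of the times in $(T,2T]$ at which exploration can resume.

\begin{thm}\label{thm:lower}
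If $\pi$ is regular and asymptotically optimal, then \eqref{eq:main} holds for almost every $\theta\in\Theta$. In particular, for almost every $\theta\in\Theta$, $\pi$ has no exponent larger than $\alpha^*$ at $\theta$.
\end{thm}

\begin{IEEEproof}
By relabeling it suffices to treat the instances with $a^*=1$.

\emph{Step 1: Exploration never ends.} Suppose that for some $t_0$ the event $\{I_t=1\text{ for all }t>t_0\}$ has positive probability under $\theta$. Obtain $\theta'\in\Theta$ by changing $\theta_2$ so that arm 2 is feasible and has a larger expected reward than arm 1. The event is determined by the tape of arm 1 and the first $t_0$ entries of the other tapes. The laws of these data under $\theta$ and $\theta'$ are equivalent, so the event has positive probability under $\theta'$. This contradicts $p_t(\theta')\to0$.

Thus non-optimal plays occur infinitely often almost surely. Write $T=2^j$. By the Borel--Cantelli lemma,
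\begin{equation}\label{eq:io}
\Pr\{I_t\ne1\text{ for some }t\in(T,2T]\}\ge4j^{-2}\quad\text{for infinitely many }j .
\end{equation}

\emph{Step 2: Counting decision times.} Let $z=(n_b,x_b)_{b\ne1}$ range over the attainable counts and means of the other arms, and put $|z|=\sum_{b\ne1}n_b$. Call $z$ \emph{typical} for $\theta$ if $\|x_b-\theta_b\|_\infty<j/\sqrt{n_b}$ for all $b\ne1$ with $n_b\ge1$. For $|z|\le T/2$ and $t\in(T,2T]$, let $E(t,z)$ be the decision set of arm 1 when its count is $t-1-|z|$ and the other arms are in state $z$. Put $\delta=2j/\sqrt T$. For $m\in\{1,2,4,\dots,T/2\}$ define
\[
M_{j,m}(\theta):=\sum_{\substack{z\text{ typical for }\theta\\|z|\le m}}\Bigl(1+\#\{t\in(T,2T]:\theta_1\text{ is $\delta$-mixed for }E(t,z)\}\Bigr).
\]
An arm with count $n\in[1,m]$ has $(n+1)^D$ attainable mean vectors. Each is typical for a set of parameters of volume at most $(2j/\sqrt n)^D$, and the product of these two numbers is at most $(4j\sqrt m)^D$. Typicality does not involve $\theta_1$, and mixedness involves only $\theta_1$. So regularity gives, for large $j$,
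\[
\int_{(0,1)^{KD}}M_{j,m}\,d\theta\le(1+c\delta T)\bigl[(m+1)(4j\sqrt m)^D\bigr]^{K-1}=O\bigl(j^{q+1}\sqrt T\,m^\gamma\bigr).
\]
There are $j$ values of $m$. By Markov's inequality and the Borel--Cantelli lemma for Lebesgue measure, almost every $\theta$ satisfies
\begin{equation}\label{eq:M}
M_{j,m}(\theta)\le j^{q+4}\sqrt T\,m^\gamma\quad\text{for all large $j$ and all such }m .
\end{equation}

\emph{Step 3: One time carries much of the probability.} Fix such a $\theta$ and a large $j$ satisfying \eqref{eq:io}. By Step 1, $N_T\ge1$. Let $m$ be the power of two in $[j^2N_T,2j^2N_T)$, and let $\sigma$ be the first time after $T$ with $I_\sigma\ne1$. We claim that, with probability at least $2j^{-2}$, $\sigma$ belongs to a deterministic subset of $(T,2T]$ of size at most $j^{q+4}\sqrt T m^\gamma$. If $m>T/2$, the whole interval is such a subset.

Suppose $m\le T/2$, and let $z$ be the state of the other arms after $T$ plays. Since $|z|$ has expectation $N_T$, we have $\Pr\{|z|>m\}\le j^{-2}$. By Hoeffding's inequality, outside an event of probability $4KDTe^{-2j^2}\le j^{-2}$, the mean of the first $n$ entries of every tape is at distance less than $j/\sqrt n$ from its expectation for all $n\le2T$. By \eqref{eq:io}, with probability at least $2j^{-2}$ neither exception occurs and $\sigma\le2T$.

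In that case $z$ is typical, the other arms remain in state $z$ until $\sigma$, and the mean of arm 1 stays in the open $\delta$-cube around $\theta_1$. This cube therefore meets $E(t,z)$ for $T<t<\sigma$, and it meets the complement of $E(\sigma,z)$. So either $\theta_1$ is $\delta$-mixed for $E(\sigma,z)$, or $\sigma$ is the first $t>T$ for which the cube misses $E(t,z)$. Taken over all typical $z$ with $|z|\le m$, these alternatives describe at most $M_{j,m}(\theta)$ times. The claim follows from \eqref{eq:M}.

Consequently some $t\in(T,2T]$ has
\[
p_t\ge2j^{-q-6}\,T^{-1/2}\,(2j^2N_T)^{-\gamma}.
\]
Since $N_t\ge N_T$, $j\le\log_2t$ and $q\le2\gamma-2$, this proves \eqref{eq:main}.

Finally, suppose $p_t=O(t^{-\alpha})$ with $\alpha^*<\alpha<1$. Then $p_tN_t^\gamma=O(t^{-\alpha+\gamma(1-\alpha)})$. This contradicts \eqref{eq:main}, because $-\alpha+\gamma(1-\alpha)<-\alpha^*+\gamma\beta^*=-1/2$.
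\end{IEEEproof}

\section{Staggered Exploration Algorithm}
\label{sec:upper}

To match Theorem~\ref{thm:lower}, an algorithm should spread the state of the non-optimal arms over about $m^\gamma$ values and give each value its own starting time for exploration. This is not sufficient by itself. About $m$ further plays must then be made, and making them at once would multiply the peak of $p_t$ by $m$. Our algorithm therefore first makes a small number of plays, separated by waits on shrinking time scales. Their outcomes randomize the start of the long run of plays that follows. That start in turn selects the counts at which the run stops, which keeps the state spread out for the next round.

\subsection{Algorithm}

Fix $\beta\in(0,\beta^*]$. All ties are broken by the smallest label. The \emph{leader} is the most played arm. We write $n$ for its count and
\[
V:=2n-(\text{sum of the leader's rewards}).
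\]
Thus $V$ is a noisy clock that advances by 1 or 2 at each play of the leader. The other arms, in the order of their labels, are \emph{followers} $1,\dots,K-1$. Their state $z$ consists of their counts $\nu=(\nu_1,\dots,\nu_{K-1})$ and the coordinates $\xi_1,\dots,\xi_q$ of their mean vectors, listed so that $\xi_1$ is the average reward of follower 1.

The \emph{empirical best arm} maximizes the following score. The score of $a$ is its average reward, reduced by 2 if for some $i$ its $i$th average cost exceeds $C^i+n_a^{-1/4}$.

Let $T_j=2^{j^2}$. \emph{Window $j$} consists of the steps at which $n\in[T_j,4T_j)$. Its parameters are listed below; we omit the subscript $j$ when no confusion can arise.
\begin{gather*}
B=2^j,\qquad\Lambda=(2j+1)B^2,\qquad r=\lceil T^\beta\rceil,\qquad m=\Lambda r,\qquad s=\sqrt m,\\
Q_j=\bigl\{\Lambda u:u\in\{r,\dots,2r-1\}^{K-1}\bigr\},\qquad R_j(\nu)=\sum_{b=1}^{K-1}r^{b-1}\lfloor\nu_b/\Lambda\rfloor,\\
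w=\frac T{6|Q_j|},\qquad g=\frac w{s^q},\qquad G=\frac{j^3Bw}s,\qquad P_k=\frac G{100B^{k-1}}\quad(k\ge1).
\end{gather*}
Note that $m_{j+1}\ge4m_j$, and that on $Q_j$ the map $R_j$ is injective and at most $3|Q_j|$. As $j\to\infty$, the quantities $B$, $\Lambda$, $j^j$ and $T_{j+1}/T_j$ are $T^{o(1)}$. Since $\gamma\beta\le1/2-\beta$,
\begin{equation}\label{eq:scales}
m=T^{\beta+o(1)},\qquad g=T^{1-\gamma\beta+o(1)}\ge T^{1/2+\beta-o(1)},\qquad g\le G=wT^{-\beta/2+o(1)} .
\end{equation}
Let $\kappa$ be the largest integer with $P_{\kappa+1}\ge m_{j+1}$. By \eqref{eq:scales} and $T=B^j$, there is $j_0=j_0(K,d,\beta)$ such that $1\le\kappa\le j$ for all $j\ge j_0$. Only windows with $j\ge j_0$ are used.

The \emph{level} of a follower state is
\[
H(z):=3T-wW(z),\qquad W(z):=R_j(\nu)+m\sum_{l=1}^qs^{-l}\xi_l .
\]
For $1\le i\le2\kappa$, the \emph{phase} $\phi_i(n)$ is the fractional part of $n/P_{\lceil i/2\rceil}+i/2$. Put $\psi_i(n)=\phi_i(n)-3/4$ for these $i$, and $\psi_0(n)=0$. We say that the \emph{gate is closed} if, for some $i\in\{0,\dots,2\kappa\}$,
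\[
\nu_1<2m,\qquad\nu_1\equiv iB^2\pmod\Lambda,\qquad V+G\psi_i(n)<H(z).
\]
Otherwise the gate is \emph{open}.

Finally, list $Q_{j+1}$ in decreasing order of $R_{j+1}$, and cut $[T,4T)$ into $|Q_{j+1}|$ consecutive half-open intervals of equal length. If $n$ lies in the $k$th interval, the \emph{target} $\nu^+(n)$ is the $k$th element of the list.

\medskip
\noindent\textbf{The Staggered Exploration (STAG) algorithm}
\begin{itemize}
\item[1.] \textbf{Initialization:} Play every arm once.
\item[2.] \textbf{Loop:} At time $t$, give each arm the first of the following indices that applies to it, or the index 4 if none does. Play the arm with the smallest index.
\begin{itemize}
\item[2.1] Index 0: the least played arm, if its count is less than $t^{\beta/2}$.
\item[2.2] Index 1: the empirical best arm, if it is not the leader.
\item[2.3] Index 2: the first follower $b$ with $\nu_b<\nu_b^+(n)$, if we are in a window $j\ge j_0$, the gate is open, and $R_{j+1}(\nu)<R_{j+1}(\nu^+(n))$.
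\item[2.4] Index 3: the leader.
\end{itemize}
\end{itemize}
\medskip

The follower in 2.3 exists because $R_{j+1}$ is nondecreasing in each coordinate. STAG is closed-form, since it tests a bounded number of inequalities that are affine in $\mathbf x$, with coefficients determined by $\mathbf n$.

STAG is also monotone. Suppose that we increase the mean vector of the chosen arm. Rule 2.1 depends only on counts, and an empirical best arm remains empirical best. If the chosen arm is the leader, $V$ does not increase, so a closed gate stays closed. If it is a follower chosen by 2.3, $H$ does not increase, so the gate stays open. That follower is then chosen again, either by 2.3 or, if it has become empirical best, by 2.2.

\subsection{Convergence}

\begin{thm}\label{thm:upper}
For every $\beta\in(0,\beta^*]$ and every $\theta\in\Theta$, STAG satisfies
\[
N_t(\theta)\le t^{\beta+o(1)}\qquad\text{and}\qquad p_t(\theta)\le t^{-1/2-\gamma\beta+o(1)} .
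\]
\end{thm}

The proof keeps two sources of randomness apart. In Steps 2--6 the tape of $a^*$ is fixed arbitrarily, and only the followers' samples are random. The noise of $a^*$ enters in Step 7, where it supplies the factor $t^{-1/2}$. We repeatedly use the fact that a binomial variable with $\ell$ trials and a fixed parameter in $(0,1)$ has atoms of size $O(\ell^{-1/2})$.

\begin{IEEEproof}
Let $t$ be large. Define $J$ by $T_J\le t<T_{J+1}$, and put $j_1=\lceil J^{2/3}\rceil$. Constants $c>0$ may change from line to line. They and the $o(1)$ terms are uniform in everything except $\theta$, $\beta$, $K$, $d$ and the thresholds. We call a probability \emph{negligible} if it is $O(T_J^{-2})$.

\emph{Step 1: Reduction to rules 2.3 and 2.4.} Consider first a window $j$ that is run under these two rules and starts with all follower counts at most $2m_j$. While $\nu_1<m_{j+1}$, rule 2.3 can select only follower 1. The gate is open when $n\ge3T+G$, because $V\ge n$ and $H\le3T$. Hence $\nu_1$ reaches $2m_j$ within the window. From then on the gate is open, and $n$ stays fixed while the counts are raised in turn to $\nu^+(n)$. Since $R_{j+1}(\nu^+(n))$ is nonincreasing in $n$, no follower is played in the rest of the window. So the window ends with $\nu\in Q_{j+1}$. Moreover, this final vector is determined by the starting counts, the leader's tape, and the first $2m_j$ entries of the followers' tapes.

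Rule 2.1 keeps every count at least $(t'/2)^{\beta/2}$ at all large times $t'$. Otherwise it would have applied throughout $[t'/2,t']$, whereas it applies at most $K(t'^{\beta/2}+1)$ times up to $t'$. The empirical best arm is $a^*$ whenever all counts are large and every sample mean of each arm $a$ is within $n_a^{-1/4}$ of its expectation. Let $\cS$ be the event that the empirical best arm is $a^*$ at all times from $t_0:=m_{j_1-1}$ on. Hoeffding's inequality gives
\[
\Pr(\cS^c)\le\sum_{\ell\ge(t_0/2)^{\beta/2}}2KDe^{-2\sqrt\ell},
\]
which is negligible.

On $\cS$, after time $t_0$, an arm other than $a^*$ is played only by rule 2.1, or by rule 2.3 with $a^*$ as the leader. So for $j\ge j_1-1$, until the count of $a^*$ reaches $T_j$, every other count at time $t'$ is at most $\max\{t'^{\beta/2}+1,2m_j\}$. Therefore $a^*$ reaches $T_j$ by time $2T_j$, with all other counts at most $2m_j$, and it is the leader from window $j_1-1$ on. Taking $j=J+1$ gives
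\[
N_t\le2Km_{J+1}+t\Pr(\cS^c)\le t^{\beta+o(1)} .
\]

In window $j_1-1$, rule 2.1 can only play followers with fewer than $m_{j_1-1}$ plays. This does not affect the conclusion that the window ends with $\nu\in Q_{j_1}$. Afterwards rule 2.1 never applies, because window $j$ ends before time $5T_j$ and $m_j>(5T_j)^{\beta/2}$.

For each vector in $Q_{j_1}$, define a \emph{reduced process} on the same tapes. It starts with that vector of follower counts and with $a^*$ as the leader at count $T_{j_1}$, and it uses only rules 2.3 and 2.4. Its time is $1+n+\sum_b\nu_b$. On $\cS$, STAG agrees with one of these processes from window $j_1$ on. There are $|Q_{j_1}|=T_J^{o(1)}$ of them, and $t=T_J^{1+o(1)}$. It thus suffices to show that any fixed reduced process plays a follower at time $t$ with probability at most $T_J^{-1/2-\gamma\beta+o(1)}$. Such a play can occur only in window $J$.

Fix a reduced process. Let $V_n$ be the value of $V$ at leader count $n$, and let $\PP$ denote probability conditional on the leader's tape. Let $\cT$ be the following event: for every $j\ge j_1$, in each of the $q$ coordinates of the followers' tapes, every sum of $\ell$ consecutive entries among the first $2m_j$ is within $j^2\sqrt\ell$ of its expectation. Then $\PP(\cT^c)\le\sum_{j\ge j_1}8qm_j^2e^{-2j^4}$, which is negligible.

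\emph{Step 2: The levels are spread out.} Consider a window $j\in[j_1,J]$. Let $z_0$ be the follower state at its start and $\nu^{(j)}$ the count vector of $z_0$. Put
\[
\rho_j:=|Q_j|\max_\nu\PP\{\nu^{(j)}=\nu\}\ge1 .
\]
By Step 1, $\nu^{(j)}$ does not depend on the followers' samples beyond the first $m_j/2$. Given those first samples, each of the $q$ sample sums in $z_0$ contains an independent binomial variable with at least $m_j/2$ trials. Hence, for every $z$,
\begin{equation}\label{eq:atom}
\PP\{z_0=z\}\le c\rho_j|Q_j|^{-1}s^{-q}\le c\rho_j\,g/T .
\end{equation}

Call $z$ \emph{$i$-admissible} if its count vector lies in $Q_j+iB^2e_1$ and each $\xi_l$ is within $j^2/s$ of the corresponding true mean $\vartheta_l$. We claim that for $0\le i\le2\kappa$ and every interval $I$,
\begin{equation}\label{eq:count}
\#\{z\ i\text{-admissible}:H(z)\in I\}\le j^c(1+|I|/g).
\end{equation}
It suffices to treat $|I|=g$, which confines $W(z)$ to an interval of length $s^{-q}$. Put $y_l=m(\xi_l-\vartheta_l)$, so that $|y_l|\le j^2s$. Then
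\[
W(z)=\text{const}+R_j(\nu)+\sum_{l=1}^qs^{-l}y_l,\qquad\Bigl|\sum_{l'>l}s^{-l'}y_{l'}\Bigr|\le2j^2s^{-l}\quad(0\le l\le q).
\]
Confining $W$ to an interval of length at most 1 already leaves only $O(j^2)$ values for the integer $R_j(\nu)$, and hence for $\nu$. Given $\nu$ and $y_1,\dots,y_{l-1}$, the number $y_l$ is confined to an interval of length $4j^2+1$. Its attainable values are at least $1/2$ apart, since all counts are at most $2m$. So each $y_l$ has $O(j^2)$ values, which proves \eqref{eq:count}.

Combining \eqref{eq:atom} and \eqref{eq:count}, we obtain
\begin{equation}\label{eq:spread}
\PP\{z_0\text{ is $0$-admissible},\ H(z_0)\in I\}\le j^c\rho_j|I|/T\qquad\text{if }|I|\ge g .
\end{equation}

\emph{Step 3: The course of a window.} For $0\le i\le2\kappa$, let $z_i$ be the follower state after follower 1 has been played $iB^2$ times in the window. On $\cT$ it is $i$-admissible. Put $f_i(n)=V_n+G\psi_i(n)$. The state $z_i$ is left at leader count
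\[
\tau_i=\min\{n\ge\tau_{i-1}:f_i(n)\ge H(z_i)\},\qquad\tau_{-1}:=T .
\]
Since $0\le W(z_0)\le3|Q_j|+2s<6|Q_j|$, we have $V_T\le2T<H(z_0)\le3T$. Therefore
\begin{equation}\label{eq:first}
T<\tau_0\le3T,\qquad0\le V_{\tau_0}-H(z_0)<2 .
\end{equation}

Let $\cE_i$ be the event that $|H(z_{i'})-H(z_0)|\le G/100$ for all $i'\le i$. On $\cT$, the first $\Lambda$ plays move each mean of follower 1 by at most $(j^2\sqrt\Lambda+\Lambda j^2/s)/m\le2j^2\sqrt\Lambda/m$. So $|H(z_i)-H(z_0)|\le4j^2\sqrt\Lambda\,w/s\le G/100$, and $\cT\subseteq\cE_{2\kappa}$.

On $\cE_i$ with $i\ge1$, every $n\in[\tau_0,\tau_0+3P_1]$ satisfies $|V_n-H(z_i)|\le6P_1+2+G/100\le G/10$. For such $n$,
\begin{equation}\label{eq:phase}
f_i(n)<H(z_i)\ \text{ if }\phi_i(n)<0.65,\qquad f_i(n)\ge H(z_i)\ \text{ if }\phi_i(n)\ge0.85 .
\end{equation}
The phase advances by $1/P_{\lceil i/2\rceil}\le0.1$ per play of the leader, and $2\sum_{k'\ge k}P_{k'}\le3P_k$. Induction on $i$ now shows that, on $\cE_i$, we have $\tau_i\le\tau_0+3P_1$ and $\tau_i-\tau_{i-1}\le P_{\lceil i/2\rceil}$. In particular, on $\cT$,
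\begin{equation}\label{eq:wait}
0\le\tau_i-\tau_{2k}\le3P_{k+1}\qquad(0\le2k\le i\le2\kappa).
\end{equation}

After $\tau_{2\kappa}$ the gate does not close again. To see this, note that it could close only when $\nu_1<2m$ and $\lfloor\nu_1/\Lambda\rfloor$ has grown by some $h\ge1$. At that point follower 1 has been played fewer than $(h+1)\Lambda$ times in the window, and each play has moved each of its means by at most $1/m$. Hence
\[
W(z)\ge W(z_0)+h-2(h+1)\Lambda/s\ge W(z_0)+1/2 .
\]
It follows that $H(z)\le H(z_0)-w/2\le V_n-G$, so the gate is open. The remaining follower plays of the window thus form a single \emph{final run} at $n=\tau_{2\kappa}$, and $\nu^{(j+1)}=\nu^+(\tau_{2\kappa})$.

\emph{Step 4: The counts remain spread out.} Let $j<J$. A given value of $\nu^{(j+1)}$ confines $\tau_{2\kappa}$ to an interval of length $3T/|Q_{j+1}|$. By \eqref{eq:scales}, this length is much larger than $G$. On $\cT$, \eqref{eq:first} and \eqref{eq:wait} then confine $H(z_0)$ to an interval of length $7T/|Q_{j+1}|$ determined by the leader's tape. So \eqref{eq:spread} gives
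\[
\rho_{j+1}\le7j^c\rho_j+|Q_{j+1}|\,\PP(\cT^c)\le(7j^c+1)\rho_j .
\]
Since $\rho_{j_1}=|Q_{j_1}|$, we conclude that $\rho_J\le|Q_{j_1}|J^{cJ}=T_J^{o(1)}$. From now on $j=J$.

\emph{Step 5: Each pair of waits gains a factor $B$.} Let $\cF_i$ be generated by the leader's tape and the follower samples read up to the state $z_i$. Both $\tau_i$ and $\cE_i$ are $\cF_i$-measurable. We claim that for $0\le k\le\kappa$ and every fixed interval $I$ of length at most $3KP_{k+1}$,
\begin{equation}\label{eq:gain}
\PP\{\cT,\ \tau_{2k}\in I\mid\cF_0\}\le T^{o(1)}B^{-k}.
\end{equation}

The case $k=0$ is trivial. Let $k\ge1$, and first consider an interval $I'$ of length at most $(3K+3)P_{k+1}$. On $\cE_{2k}$, \eqref{eq:phase} gives $\phi_{2k-1}(\tau_{2k-1})\ge0.65$, and hence $\phi_{2k}(\tau_{2k-1})\in[0.15,0.5)$. By \eqref{eq:phase} again, $\tau_{2k}>\tau_{2k-1}$, and $\tau_{2k}$ is reached before $\phi_{2k}$ wraps around.

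The stretch of leader counts from $\tau_{2k-1}$ to this wrap-around is $\cF_{2k-1}$-measurable. On it, $f_{2k}$ increases in steps of at most $2+G/P_k\le2G/P_k$. Moreover $f_{2k}(\tau_{2k}-1)<H(z_{2k})\le f_{2k}(\tau_{2k})$. Thus $\tau_{2k}\in I'$ confines $H(z_{2k})$ to an $\cF_{2k-1}$-measurable interval of length at most $cG/B=cj^3w/s$.

Between $z_{2k-1}$ and $z_{2k}$, follower 1 receives $B^2$ fresh samples. Given their costs, $H(z_{2k})$ is an affine function of the sum of their rewards, with slope of absolute value $wm/(s\nu_1)\ge w/(2s)$. So only $O(j^3)$ values of this sum qualify, and each has probability $O(1/B)$. Therefore
\begin{equation}\label{eq:onestage}
\PP\{\cE_{2k},\ \tau_{2k}\in I'\mid\cF_{2k-1}\}\le cj^3/B .
\end{equation}

By \eqref{eq:wait}, the event in \eqref{eq:gain} implies that $\cE_{2k'}$ holds and $\tau_{2k'}\in I-[0,3P_{k'+1}]$ for every $k'=1,\dots,k$. Applying \eqref{eq:onestage} $k$ times bounds its conditional probability by $(cj^3/B)^k$. As $k\le j$, this proves \eqref{eq:gain}.

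\emph{Step 6: The final run.} Suppose that time $t$ belongs to the final run. All follower counts are below $2m_{j+1}\le2P_{\kappa+1}$, so $\tau_{2\kappa}\in[t-2KP_{\kappa+1},t]$. On $\cT$, \eqref{eq:first} and \eqref{eq:wait} then confine $H(z_0)$ to an interval of length $G$ determined by the leader's tape. By \eqref{eq:spread} and \eqref{eq:gain}, the probability that this happens together with $\cT$ is at most
\[
T^{o(1)}\frac GT\,B^{-\kappa}=T^{o(1)}\frac{P_{\kappa+1}}T=T^{\beta-1+o(1)}\le T^{-1/2-\gamma\beta+o(1)} .
\]
Here we used $m_{j+1}\le P_{\kappa+1}<Bm_{j+1}$ and $\beta\le\beta^*$.

\emph{Step 7: The earlier plays.} Let $\cL$ be the event that $|V_n-(2-\mu^*)n|\le j^2\sqrt T$ for all $n\le4T$. Its complement has negligible probability. Suppose that $\cL\cap\cT$ holds and that time $t$ is one of the fewer than $\Lambda$ follower plays before the final run. Then \eqref{eq:scales}, \eqref{eq:first} and \eqref{eq:wait} give $|H(z_0)-(2-\mu^*)t|\le G$.

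Since $2G\le w$, this confines $W(z_0)$ to a deterministic interval of length 1. As noted in Step 2, only $O(j^2)$ values of $\nu^{(j)}$ remain. The leader count at time $t$ therefore lies in a deterministic set of $O(j^2\Lambda)=T^{o(1)}$ integers. It also equals $\tau_i$ for some $i$, and the least such $i$ has $\tau_i>\tau_{i-1}$. So it suffices to prove that, for fixed $n\in[T,4T)$ and $0\le i\le2\kappa$,
\begin{equation}\label{eq:last}
\Pr\{\cL,\ \cT,\ \tau_i=n>\tau_{i-1}\}\le T^{-1/2-\gamma\beta+o(1)} .
\end{equation}

Put $k=\max\{1,\lceil i/2\rceil\}$ and $\Delta=2+G/P_k\le102B^{k-1}$. If $\tau_i=n>\tau_{i-1}$, then $f_i(n-1)<H(z_i)\le f_i(n)$. Hence $z=z_i$ satisfies
\begin{equation}\label{eq:cross}
0\le V_n+G\psi_i(n)-H(z)<\Delta .
\end{equation}
On $\cT$, the equality $\tau_i=n$ also gives $\tau_{2k-2}\in[n-3P_k,n]$. Each value of $z_i$ can arise from at most $\Lambda^D$ values of $z_0$. Thus \eqref{eq:atom} and \eqref{eq:gain} yield, for every $z$ and every tape of the leader,
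\[
\PP\{\cT,\ z_i=z,\ \tau_i=n\}\le T^{o(1)}\,(g/T)\,B^{1-k}.
\]

We now average over the leader's tape. The atoms of $V_n$ are at most $c/\sqrt T$. So the left side of \eqref{eq:last} is at most $T^{-3/2+o(1)}gB^{1-k}$ times the number of pairs $(z,v)$ in which $z$ is $i$-admissible, $v$ is an integer within $j^2\sqrt T$ of $(2-\mu^*)n$, and \eqref{eq:cross} holds with $V_n=v$.

By \eqref{eq:scales}, $2j^2\sqrt T+1\le g$. So by \eqref{eq:count} at most $j^c(2+\Delta/g)$ states $z$ occur in these pairs, and each occurs with at most $\min\{2\Delta,g\}$ values of $v$. The number of pairs is therefore at most $5j^c\Delta\le T^{o(1)}B^{k-1}$. We obtain the bound $gT^{-3/2+o(1)}=T^{-1/2-\gamma\beta+o(1)}$, which is \eqref{eq:last}.
\end{IEEEproof}

The two theorems together give the full trade-off.

\begin{cor}
Let $\beta>0$. Among regular asymptotically optimal algorithms with $N_t(\theta)\le t^{\beta+o(1)}$ for all $\theta\in\Theta$, the largest exponent attainable on a set of instances of positive measure is
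\[
\min\{1/2+\gamma\beta,\ \alpha^*\}.
\]
A monotone closed-form algorithm attains it at every $\theta\in\Theta$.
\end{cor}

\begin{IEEEproof}
Theorem~\ref{thm:lower} gives both limits on the exponent. STAG with parameter $\min\{\beta,\beta^*\}$ attains their minimum by Theorem~\ref{thm:upper}.
\end{IEEEproof}

\subsection{Example}

We show that, when $d\ge1$, Theorem~\ref{thm:lower} does not extend to all sample-mean algorithms. Put $v=\lfloor T_j^{1/2-\beta}\rfloor$. Call a leader count $n$ in window $j$ a \emph{hit} if the leader's reward sum and first cost sum are both divisible by $v$. Replace rule 2.3 by the following rule: at a hit, give index 2 to the least played arm if its count is less than $m_{j+1}$. We claim that the resulting algorithm has $p_t(\theta)\le t^{-1+3\beta+o(1)}$ for all $\theta\in\Theta$. For small $\beta$ its exponent thus exceeds $\alpha^*$.

By unimodality, a binomial variable with $\ell$ trials lies in a given residue class modulo $v$ with probability $O(1/v+1/\sqrt\ell)$. By the local limit theorem this probability is $\Omega(1/v)$ when $v^2\le\ell\le2v^2$. Consider a block of $2v^2$ consecutive leader counts, conditional on the earlier samples. Its expected number of hits is $\Omega(1)$. Given that it has a hit, its expected number of hits is at most $1+\sum_{\ell\le2v^2}O(1/\ell)=O(\log T_j)$. So the block contains a hit with probability $\Omega(1/\log T_j)$. A window contains at least $T_j^{2\beta}$ such blocks, and hence window $J-1$ has a hit except with negligible probability.

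On $\cS$, the bounds on the counts in Step 1 remain valid for the modified rule. A hit in window $J-1$ raises all counts to at least $m_J>T_{J+1}^{\beta/2}$, which disables rule 2.1 at every time $t\in[T_J,T_{J+1})$. A non-optimal play at time $t$ then requires a hit in window $J$ at one of the $2Km_{J+1}$ leader counts just below $t$. Each of these is a hit with probability $O(v^{-2})$, and the claim follows.

\section{Concluding Remark}

Once the optimal value has to be estimated, the convergence of the played arm under a regular algorithm on Bernoulli instances is governed by the number of likely states of the non-optimal arms. No closed-form estimate of $\mu^*$, in CAPT-E or in any other closed-form index, yields an asymptotically optimal algorithm whose exponent exceeds $\alpha^*$ on a set of positive measure. This limit is attained, at the price of $t^{\beta^*+o(1)}$ non-optimal plays. Algorithms that are given $\mu^*$, such as CAPT, are not covered, because the alternative instance in Step 1 of Theorem~\ref{thm:lower} has a different optimal value.

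Two questions remain open here. The first is the best exponent when the index of an arm may depend only on time and on that arm's own count and means. Theorem~\ref{thm:lower} applies to regular algorithms of this kind, but STAG is not one of them. The second is whether regularity can be removed from the lower bound when $d=0$.

\end{document}
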